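\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,latexsym}

\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}

\title{Combined Voting Rules on Three Candidates:\\
A Short Proof of the Weighted Manipulation Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narodytska, Walsh and Xia combine two voting rules by holding a
run-off between their winners. For three candidates and weighted
votes, they classify the complexity of coalition manipulation for all
pairs drawn from plurality, maximin, Copeland, cup and simplified
Bucklin. We give a short, complete proof of this classification when
all ties, including pairwise ones, go to the coalition's candidate.
One reduction with four fixed votes settles six of the seven
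NP-complete cases, and splitting one of these votes settles the
seventh. All eight polynomial cases follow by letting the manipulators
vote alike. If Copeland instead gives no point for a tied contest, we
show that thirteen of the fifteen cases stand and that the other two
become NP-complete.
\end{abstract}

\section{INTRODUCTION}

In 1785, Condorcet observed that majorities can run in a circle. An
electorate may prefer $c$ to $a$, $a$ to $b$, and $b$ to $c$. If such
an election ends in a run-off, the supporters of $c$ need the opponent
to be $a$. They must give $a$ enough support to displace $b$, but not
so much that $a$ overtakes $c$. When votes are weighted and
indivisible, striking this balance can be a number partitioning
problem.

Narodytska, Walsh and Xia \cite{nwx} found this effect in the rule
$X+Y$, a run-off between the winners of two rules $X$ and $Y$. Their
main complexity result (Propositions 10--15 and Table 1 of \cite{nwx})
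concerns three candidates, weighted votes, ties broken for the
coalition's candidate, and the rules plurality, maximin, Copeland, cup
and simplified Bucklin. It says that \emph{manipulating $X+Y$ is
NP-complete if $X\neq Y$ and one of the two is plurality or maximin,
and is polynomial otherwise.}

We give a simpler proof. The idea is to choose a profile on which
plurality and maximin both switch from $b$ to $a$ at the last point
where $c$ still beats $a$. Either rule then forces a partition on its
own, whatever its partner does. The partner has to be evaluated on
just one profile, a majority cycle. The only outside result used is
that {\sc partition} is NP-complete \cite{karp}.

One convention needs care. In \cite{nwx}, all ties are said to go to
the coalition's candidate, but the formula for the Copeland score
counts only strict majorities. We treat both readings. If pairwise
ties are broken before scores are counted, the whole classification
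holds. If the formula is applied literally, two entries listed as
polynomial, Copeland and Copeland\,+\,Bucklin, are NP-complete, and
the rest are unchanged. The seven hardness results have the same proof
under both readings.

\subsection{RELATED WORK}

The closest work is \cite{nwx} itself, and we know of no later proof
of its classification. It sketches three reductions, with three
different profiles, for plurality combined with cup, Copeland and
maximin. The proofs for the other four hard pairs are omitted and
described as similar but longer. Four polynomial entries are treated
in three propositions, and the other four are taken as known. The idea
of supporting $a$ to keep $b$ out of the run-off comes from those
sketches. What is new here is the common profile, which removes the
need to argue pair by pair.

Conitzer, Sandholm and Lang \cite{csl} established the two standard
methods for weighted manipulation: reduce from {\sc partition}, or show
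that the manipulators may all vote alike. Both are used in \cite{nwx}
and here. Faliszewski, Hemaspaandra and Schnoor \cite{fhs} showed that
pairwise ties make Copeland hard to manipulate with three candidates.
We borrow their idea of forcing a tie in
Proposition~\ref{p:strict}; see also the proof of Theorem 14 in
\cite{fh}. Rules that are applied one after another, rather than side
by side, are studied in \cite{cs,el,fhh,nw}.

\section{VOTING RULES}

Throughout, the candidates are $a$, $b$ and $c$, and the coalition
supports $c$. A \emph{profile} is a list of rankings with positive
integer weights, written in binary, of total $n$. The \emph{margin}
$D(i,j)$ is the weight ranking $i$ above $j$ minus the weight ranking
$j$ above $i$. We write $F(i)$ for the weight ranking $i$ first.

Ties are broken by a priority order headed by $c$. Every proof works
for both such orders, and the reductions do not depend on the order,
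so the coalition may also be allowed to choose it. We say that $i$
\emph{beats} $j$, written $i\to j$, if $D(i,j)>0$, or if $D(i,j)=0$ and
$i$ has priority over $j$. Under a rule based on scores, the
\emph{leaders} are the candidates with the best score, and the leader
of highest priority is elected.

\begin{itemize}
\item {\bf Plurality:} The score of $i$ is $F(i)$. Highest is best.
\item {\bf Maximin:} The score of $i$ is $\min_{j\ne i}D(i,j)$. Highest
is best. Using margins in place of pairwise vote totals does not
change the winner.
\item {\bf Copeland:} The score of $i$ is the number of candidates that
$i$ beats. Highest is best. \emph{Strict Copeland} counts only those
$j$ with $D(i,j)>0$.
\item {\bf Cup:} Two candidates meet in a pairwise contest, and the
winner meets the third, who has the \emph{bye}. The agenda may be fixed
or be part of the input.
\item {\bf Bucklin (simplified):} The score of $i$ is the least $k$ such
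that votes of total weight more than $n/2$ have $i$ in their top $k$
places. Lowest is best.
\end{itemize}

\begin{dfn}
An instance of \emph{manipulation} consists of a profile of fixed
votes, a preferred candidate $c$, and the weights of the manipulators.
The question is whether each manipulator can be given one ranking so
that $c$ is elected.
\end{dfn}

All our manipulation problems are in NP, since we can guess the
rankings and compute the winner.

\section{VOTING RULE COMBINATOR}

The rule $X+Y$ of \cite{nwx} elects the common winner of $X$ and $Y$ if
there is one. Otherwise it is applied again to the two winners alone.
In particular, $X+X=X$ and $X+Y=Y+X$. On two candidates, each rule
above elects the one that beats the other. This gives the following
criterion.

\begin{quote}
{\bf (R)} $c$ wins $X+Y$ if and only if at least one of the two rules
elects $c$ and neither elects a candidate that beats $c$.
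\end{quote}

\section{STRATEGIC VOTING}

\subsection*{A FIRST OBSERVATION}

With three candidates, either one beats both others or the contests
form a cycle. We record what the rules do in each case.

\begin{proposition}\label{p:basic}
A candidate that beats both others is elected by Copeland, cup and
maximin. If the contests form a cycle, then:
\begin{enumerate}
\item Copeland elects $c$, and cup elects the candidate with the bye;
\item each candidate's maximin score is its margin in the contest it
loses;
\item the Bucklin leaders are the candidates ranked last by weight less
than $n/2$.
\end{enumerate}
\end{proposition}
\myproof
Let $i$ beat both others. Copeland and cup clearly elect $i$. The
maximin score of $i$ is at least $0$, and that of a rival $j$ is at
most $D(j,i)\le0$. If the two are equal, then $D(i,j)=0$ and so $i$ has
priority.

In a cycle, everyone wins one contest and loses one, which gives 1
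and 2. Nobody has $F(i)>n/2$, as such a candidate would beat both
others. The weights ranking each candidate in the top two sum to $2n$,
so one of them exceeds $n/2$. The best Bucklin score is therefore $2$,
which gives 3.
\myqed

\subsection*{WEIGHTED VOTES, TRACTABLE CASES}

\begin{proposition}\label{p:easy}
Let $X,Y\in\{\text{plurality, maximin, Copeland, cup, Bucklin}\}$, and
suppose that $X=Y$ or that neither is plurality or maximin. With three
candidates and weighted votes, if $c$ can be made to win $X+Y$, then it
wins when all manipulators vote $c\succ a\succ b$ or when all vote
$c\succ b\succ a$. Hence manipulation is polynomial.
\end{proposition}
\myproof
For plurality alone, any votes with $c$ first are optimal. The same
holds for Bucklin alone, which elects $c$ exactly when no rival has
$F(i)>n/2$ and $c$ is ranked last by weight less than $n/2$. In all
other cases, we may take $X$ to be Copeland, cup or maximin.

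If ranking $c$ first makes it beat both rivals, then $c$ wins by
Proposition~\ref{p:basic} and (R). Otherwise some rival, say $b$, beats
$c$ however the manipulators vote. Take a successful manipulation. No
rival beats both other candidates, since $X$ would elect it, contrary
to (R). So we have the cycle $c\to a\to b\to c$.

Change every manipulator's vote to $c\succ a\succ b$. None of $D(c,a)$,
$D(a,b)$ and $D(c,b)$ falls, and $b$ still beats $c$, so the cycle
survives. By (R), each rule elected $a$ or $c$ before the change, and
it is enough to see that its winner stays the same or becomes $c$. We
read this off Proposition~\ref{p:basic}.
\begin{itemize}
\item The Copeland and cup winners do not change.
\item Under Bucklin, last places move only to $b$. So $a$ and $c$
cannot leave the set of leaders, and $b$ cannot join it.
\item Maximin occurs only when $X=Y$, so it elected $c$. The score
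$D(c,b)$ of $c$ does not fall, and the scores $D(a,c)$ and $D(b,a)$ of
its rivals do not rise. \myqed
\end{itemize}

\subsection*{WEIGHTED VOTES, INTRACTABLE CASES}

\begin{proposition}\label{p:hard}
Let $X$ be plurality or maximin, and let $Y\neq X$ be plurality,
maximin, Copeland, cup or Bucklin. With three candidates and weighted
votes, manipulation of $X+Y$ is NP-complete.
\end{proposition}
\myproof
{\sc Partition} asks whether positive integers $k_1,\dots,k_r$ with sum
$2K$ have a subcollection with sum $K$. After scaling, $K$ and all
$k_i$ are positive multiples of $4$. Take manipulators of weights
$k_1,\dots,k_r$ and four fixed votes, with the weights shown:
\[
\begin{array}{rl@{\qquad\qquad}rl}
3K+1: & a\succ b\succ c & 3K: & b\succ c\succ a\\
K-2:  & b\succ a\succ c & K:  & c\succ b\succ a.
\end{array}
\]
If $Y$ is cup, the preferred candidate $c$ is the one with the bye, as
in \cite{nwx}. The fixed votes contribute $3-2K$, $6K-1$ and $1$ to
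$D(a,b)$, $D(b,c)$ and $D(c,a)$ respectively.

Let $x$ be the weight of the manipulators who rank $a$ above $c$. Call
the manipulators' votes \emph{balanced} if weight $K$ votes
$a\succ c\succ b$ and weight $K$ votes $c\succ a\succ b$. Adding in the
manipulators gives the following totals.
\[
\begin{array}{c|l|c}
 & \text{any votes} & \text{balanced votes}\\ \hline
D(a,b) & \le 3        & 3\\
D(b,c) & \ge 4K-1     & 4K-1\\
D(c,a) & =1+2(K-x)    & 1\\ \hline
F(a)   & \le 3K+1+x   & 4K+1\\
F(b)   & \ge 4K-2     & 4K-2\\
F(c)   & \le 3K       & 2K
\end{array}
\]

\emph{A manipulation gives a partition.} Suppose $c$ wins. Under $X$,
candidate $b$ outscores $c$: for plurality because $4K-2>3K$, and for
maximin because $-3>1-4K$. So $X$ does not elect $c$. By (R) it does
not elect $b$, who beats $c$. Thus $X$ elects $a$, and (R) requires
that $c$ beats $a$, so $x\le K$. If $x<K$, then $x\le K-4$. In that case
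$a$ has plurality score at most $4K-3$ and maximin score at most $-9$,
so $b$ outscores $a$ under $X$, a contradiction. Hence $x=K$, and we
have a partition.

\emph{A partition gives a manipulation.} A partition lets the
manipulators cast balanced votes. These produce the cycle
$c\to a\to b\to c$. Plurality elects $a$. So does maximin, as $a,b,c$
score $-1,-3,1-4K$. By Proposition~\ref{p:basic}, Copeland and cup elect
$c$. So does Bucklin, since $D(c,a)>0$ implies that $c$ is ranked last
by weight less than $n/2$. By (R), $c$ wins whenever $Y$ is one of
these three rules. This settles six pairs.

\emph{The seventh pair.} For $X=$ plurality and $Y=$ maximin, move
weight $2K-1$ from the fixed vote $a\succ b\succ c$ to a new fixed vote
$a\succ c\succ b$. The only change to the totals is that $4K-1$ becomes
$1$ in the row for $D(b,c)$. Since $b$ still always beats $c$, the
argument for $X=$ plurality again turns a manipulation into a
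partition. On balanced votes, plurality still elects $a$, while the
maximin scores are now $-1,-3,-1$. So maximin elects $c$ by priority,
and $c$ wins by (R).
\myqed

Propositions~\ref{p:easy} and~\ref{p:hard} prove the classification of
\cite{nwx}, which is shown in Table~\ref{t:main}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$X+Y$ & plurality & maximin & Copeland & cup & Bucklin\\ \hline
plurality & P & NPC & NPC & NPC & NPC\\
maximin   &   & P   & NPC & NPC & NPC\\
Copeland  &   &     & P$^*$ & P & P$^*$\\
cup       &   &     &     & P   & P\\
Bucklin   &   &     &     &     & P\\ \hline
\end{tabular}
\caption{Weighted manipulation with three candidates and all ties
broken for $c$. The starred entries become NP-complete for strict
Copeland.}\label{t:main}
\end{table}

\subsection*{WEIGHTED VOTES, STRICT COPELAND}

We finish with the other reading of the Copeland rule. Nothing above
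depends on this part. The difference arises when $c$ ties with both
rivals, a case not listed in the proof of Proposition 11 of \cite{nwx}.

\begin{proposition}\label{p:strict}
If Copeland is replaced by strict Copeland, the two starred entries of
Table~\ref{t:main} become NP-complete, and all other entries stay the
same.
\end{proposition}
\myproof
In Proposition~\ref{p:hard}, the total weight $10K-1$ is odd. No contest
is tied, so the two versions of Copeland agree there.

For strict Copeland with cup, use the proof of
Proposition~\ref{p:easy} with $X=$ cup. In the cycle
$c\to a\to b\to c$ we have $D(b,c)>0$, as $c$ has priority. The strict
Copeland leaders are therefore $b$, together with $a$ if $D(a,b)>0$ and
$c$ if $D(c,a)>0$. As with Bucklin, the change of votes cannot remove
$a$ or $c$ from the leaders and cannot add $b$. So that proof still
applies.

For the starred entries, take a {\sc partition} instance as before,
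manipulators of weights $k_i$, and fixed votes $a\succ b\succ c$ and
$b\succ a\succ c$ of weight $K$ each. Weight at least $n/2$ ranks $c$
last. Hence Bucklin never elects $c$, and the strict Copeland score of
$c$ is $0$. So $c$ can win only if all strict Copeland scores are $0$.
This forces $D(a,b)=0$, and the manipulators who rank $a$ above $b$
then have weight exactly $K$. Conversely, given a partition, let one
side vote $c\succ a\succ b$ and the other $c\succ b\succ a$. All three
contests are tied, so strict Copeland elects $c$ and nobody beats $c$.
By (R), $c$ wins.
\myqed

\section{CONCLUSION}

With three candidates and ties broken for $c$, both halves of the
weighted classification of Narodytska, Walsh and Xia come down to the
cycle $c\to a\to b\to c$. Under Copeland, cup and Bucklin, the single
vote $c\succ a\succ b$ does all that can be done both to advance $c$
and to keep $b$ out of the run-off. Under plurality and maximin,
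keeping $b$ out can require ranking $a$ above $c$, which costs $c$
support in the run-off. Four fixed votes suffice to turn this conflict
into {\sc partition} for both rules at once.

\end{document}
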